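\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\egres}{\textsc{egres}}
\newcommand{\saa}{\textsc{saa}}
\newcommand{\crc}{\textsc{crc}}
\newcommand{\Tmax}{T_{\max}}

\begin{document}

\title{Equilibria in Evacuation Routing and Scheduling: A Short Proof by Arrival Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An evacuation plan must give each neighborhood a route to safety and a timetable for using it. Islam, Chen, Marathe, Mortveit, Swarup and Vullikanti model this task as a game, \egres{}, with a deadline and a large penalty for missing it or overloading a road. For the deadline $n\tau+M-1$, with $n$ nodes, total edge travel time $\tau$ and $M$ evacuees, they prove two results: (i) there is a pure Nash equilibrium with no penalized player, and every optimal outcome is one; (ii) when routes are required to be confluent, their Sequential Action Algorithm (\saa{}) finds a penalty-free equilibrium in polynomial time. We give a shorter proof of both by indexing schedules by arrival time. On confluent routes, evacuees who arrive at different times never compete for a road. One pigeonhole step then replaces the two scheduling inductions of the original proof, and one formula replaces its bookkeeping of residual capacities. The proof works for every deadline of at least $\tau+M-1$. It also shows that, with schedules stored as step functions, \saa{} can be run in a number of arithmetic operations that does not depend on $M$.
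\end{abstract}

\section{Introduction}
When a hurricane or a wildfire threatens a city, its residents have to share a few roads of limited capacity. A plan for moving them must settle $(i)$ the route used by each neighborhood and $(ii)$ the times at which its vehicles set out. Islam and Chen~\emph{et al.}~\cite{islam} study these choices through the \textit{Evacuation Game: Routing and Scheduling} (\egres{}), in which each source of evacuees is a player. Their Theorem~1 gives a pure Nash equilibrium in which everybody is evacuated on time and no road is overloaded. Their Theorem~2 shows that the \textit{Sequential Action Algorithm} (\saa{}) finds such an equilibrium when routes must be \textit{confluent}, that is, when routes that meet must stay together.

In this paper, we look for a short proof of both theorems, including the running time of \saa{}. Most of the work in \cite{islam} goes into showing that the deadline can be met and into tracking the capacity left on each road over time. Both tasks become easy if an evacuee is labeled by the time she reaches safety. On confluent routes this label determines when she enters each of her roads, so all roads can be read on a common clock.

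Throughout, we assume a sufficiently large penalty and a deadline of at least $\tau+M-1$, where $\tau$ is the sum of the edge travel times and $M$ is the number of evacuees. This includes the deadline $n\tau+M-1$ of \cite{islam}, where $n$ is the number of nodes.
Our \textbf{first} contribution is a pigeonhole lemma: a new player can always be added to a feasible confluent plan by giving her evacuees unused arrival times (Lemma~\ref{lem:extend}).
Our \textbf{second} contribution is to derive both theorems from this lemma, in one paragraph each (Theorems~\ref{thm:exist} and~\ref{thm:saa}).
\textbf{Finally}, we compute confluent best responses from a single formula for residual capacity. On the common clock, each player adds at most three breakpoints to the plan. For $N$ players and $m$ edges, \saa{} therefore needs only $O(Nm^2\log n+N^2mn)$ arithmetic operations when schedules are stored as step functions (Theorem~\ref{thm:time}). The bound in \cite{islam} is $O(n^3+m^2n\log n+Mmn^2)$.

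\section{Related Works}
The closest work is \cite{islam} with its appendix, which contains the only earlier proof that we know. It meets the deadline by evacuating the sources one after another and letting the network empty in between. This induction is carried out once for existence and again for \saa{}, and the existence of confluent routes is quoted from Even and Pillac~\emph{et al.}~\cite{even}. Best responses are found by treating two kinds of routes separately, with four auxiliary procedures. Two of these maintain a hash table of residual capacities by recursive, time-shifted updates. We need neither the two inductions, nor the quoted result, nor the case distinction, nor these updates.

We do keep several ideas from \cite{islam}. The two short steps from feasibility to equilibrium are theirs: a profitable deviation raises the total utility, and later players only take options away from earlier ones. So is the plan of trying one shortest path for each capacity and each junction, with a greedy schedule. Their appendix also observes that one evacuee blocks a confluent route in at most one timestep. There the observation bounds the length of a loop; here it is the basis of the whole proof.

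Shifting clocks is a known device in flows over time. Hall, Hippler and Skutella~\cite{hall} use it, together with a grouping of timesteps into few intervals, in networks with uniform path lengths. Even, Schutt and Van Hentenryck~\cite{schutt} use the fixed time offsets along confluent routes to discard redundant capacity constraints. Giving packets collision-free starting times one by one is the greedy method of direct routing~\cite{busch}. Inserting players in order of rank is standard in routing games with priorities~\cite{hoefer,harks}, and enumerating capacities is standard for the quickest path problem~\cite{chen,rosen}. The only outside result used in our proofs is that Dijkstra's algorithm finds shortest paths from one node in $O(n+m\log n)$ operations.

\section{Problem Formulation}
In this section, we restate the game of \cite{islam} with schedules written in arrival time, and we prove the two lemmas on which the analysis rests.

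\begin{definition}
An \textbf{evacuation network} is a directed graph with $n$ nodes and $m$ edges. Each edge $e$ has a capacity $c_e$ and a travel time $\tau_e$, both positive integers. There are distinct sources $s_1,\dots,s_N$ and a set $S$ of safe nodes containing no source. Source $s_i$ holds $d_i\ge1$ evacuees and has a path to $S$. We put $M=\sum_i d_i$ and $\tau=\sum_e\tau_e$, and we write $\tau(P)$ for the travel time of a path $P$.
\end{definition}

\begin{definition}
The game \textbf{\egres{}} on this network, with deadline $\Tmax$ and penalty $M_1$, consists of the following.
\begin{itemize}
\item \textbf{Players}: Player $i$ controls the evacuees at $s_i$.
\item \textbf{Actions}: She picks a \emph{route} $P$, which is a simple path from $s_i$ to a safe node, and a departure time in $\{0,\dots,\Tmax-1\}$ for each evacuee. Nobody waits on the way. We write the action as $(P,f)$, where the \emph{schedule} $f(t)$ counts the evacuees who arrive at time $t$, having left at time $t-\tau(P)$. Its \emph{cost} is $C(f)=\sum_t t f(t)$.
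\item \textbf{Outcome}: An outcome $a$ lists an action $a_i=(P_i,f_i)$ for each player. An edge $e$ is \emph{overloaded} if more than $c_e$ evacuees enter it in some timestep.
\item \textbf{Utility}: If no edge of $P_i$ is overloaded and all evacuees of player $i$ arrive by $\Tmax$, then $u_i(a)=-C(f_i)$. Otherwise $u_i(a)=-M_1$.
\end{itemize}
\end{definition}

\begin{definition}
An outcome is an \textbf{equilibrium} if no player can raise her utility by changing only her own action. It is \textbf{optimal} if it maximizes $\sum_i u_i$. Routes are \textbf{confluent} if any two that share a node coincide from that node on. Under the \textbf{Confluent Route Constraint} (\crc{}), only outcomes with confluent routes are allowed, also as results of a deviation.
\end{definition}

A \textit{partial outcome} lists actions for some of the players, and utilities are computed with only those players present. We write $(a,b)$ for $a$ extended by an action $b$ of an absent player. A partial outcome is \textit{feasible} if no edge is overloaded and all its evacuees arrive by $\Tmax$.

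\begin{assumption}\label{ass}
$\Tmax\ge\tau+M-1$ and $M_1>M\Tmax$.
\end{assumption}

This assumption is in force from now on. It covers the setting of \cite{islam}, where $\Tmax=n\tau+M-1$ and $M_1$ is taken to be very large. The bound on $\Tmax$ cannot be lowered in general, as a single edge of capacity $1$ shows. By the bound on $M_1$, a partial outcome is feasible exactly when all its players have utility above $-M_1$. Two more facts follow from the definitions.
\begin{itemize}
\item[(F1)] Deleting players raises no load. So it preserves feasibility and lowers no remaining player's utility.
\item[(F2)] If $a$ is feasible and $b$ gives its player a utility above $-M_1$ in $(a,b)$, then $(a,b)$ is feasible. Indeed, $b$ adds load only on its own route.
\end{itemize}

\begin{lemma}\label{lem:clock}
On confluent routes, two evacuees who use an edge enter it at the same time if and only if they arrive at the same time.
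\end{lemma}
\begin{proof}
From that edge on, they follow the same path without waiting.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $a$ be a feasible confluent partial outcome from which player $i$ is absent. Then she has a route confluent with $a$. On every such route she has an action $b$, with all arrivals by time $\tau+M-1$, such that $(a,b)$ is feasible.
\end{lemma}
\begin{proof}
To get a confluent route, follow any route from $s_i$ until it first meets a route of $a$, if it ever does, and follow the latter from there.

Now let $P$ be any route of player $i$ confluent with $a$. There are at most $M-d_i$ evacuees in $a$. So among the $M$ times $\tau,\dots,\tau+M-1$ we can pick $d_i$ at which none of them arrives. Let one new evacuee arrive at each picked time. The departure times are legal because $1\le\tau(P)\le\tau$. By Lemma~\ref{lem:clock}, each new evacuee enters each of her edges alone, so no edge becomes overloaded.
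\end{proof}

\begin{example}
Take edges $(s_1,v)$, $(s_2,v)$, $(v,z)$ of capacity $1$ and travel times $1,2,1$, with $z$ safe and $d_1=d_2=2$. Then $\tau=M=4$, and the lemma draws on the times $4,5,6,7$. If player $1$ has arrivals at $4$ and $6$, player $2$ receives $5$ and $7$. The shared edge is entered at times $3,4,5,6$. The two streams interleave, and the network does not have to empty between them.
\end{example}

We address the two questions settled by the theorems of \cite{islam}.
\begin{problem}\label{p:exist}
Show that a feasible equilibrium always exists.
\end{problem}
\begin{problem}\label{p:find}
Compute one in polynomial time under \crc{}.
\end{problem}

\section{Theoretical Analysis of \egres{}}

\subsection{Existence of Pure Strategy Nash Equilibrium}
The following theorem answers Problem~\ref{p:exist}. It contains Theorem~1 and Corollary~1 of \cite{islam}.

\begin{theorem}\label{thm:exist}
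Under Assumption~\ref{ass}, with or without \crc{}, every instance of \egres{} has an equilibrium in which all utilities exceed $-M_1$. Every optimal outcome is such an equilibrium.
\end{theorem}
\begin{proof}
Applying Lemma~\ref{lem:extend} $N$ times gives a feasible confluent outcome. Its total utility is at least $-M\Tmax>-M_1$, while an infeasible outcome has total utility at most $-M_1$. The game is finite, so optimal outcomes exist, and each of them is feasible. A profitable deviation from one leads to another feasible outcome, by (F1) and (F2). The other players' utilities are then unchanged and the total rises, which is impossible.
\end{proof}

\subsection{Finding Pure Strategy Nash Equilibrium}
We turn to Problem~\ref{p:find}. We first compute best responses and then treat \saa{}. Lemmas~\ref{lem:br} and~\ref{lem:grid} are needed only for the running time.

\subsubsection{Calculating Best Response}
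Fix a feasible confluent partial outcome $a$ and an absent player $i$. A \textit{best response} is an action $b$ that maximizes $u_i(a,b)$ among those whose route is confluent with $a$. For a path $P$, define
\begin{equation}\label{eq:room}
r_P(t)=\min_{e\in P}\Big(c_e-\sum_{j:\,e\in P_j}f_j(t)\Big),
\end{equation}
where $j$ runs over the players of $a$ and $\min\emptyset=\infty$. By Lemma~\ref{lem:clock}, we have $r_P\ge0$, and an action $(P,f)$ confluent with $a$ overloads no edge if and only if $f\le r_P$.

On a route $P$ confluent with $a$, the \textit{greedy schedule} $g_P$ lets $r_P(t)$ evacuees arrive at each time $t\ge\tau(P)$, or all who remain if they are fewer. By every time $t$, it has delivered at least as many evacuees as any schedule $f\le r_P$ on $P$. So it ends by $\tau+M-1$, by Lemma~\ref{lem:extend}. It is also the cheapest such schedule, because cost is the sum over $t\ge0$ of the number of evacuees who have not arrived by time $t$.

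It remains to choose the route. Let $F$ be the set of nodes on the routes of $a$, and let $H$ consist of the edges whose tail is outside $F$. For $w\in F$, let $R_w$ be the common remainder of the routes through $w$. For $w\in S\setminus F$, let $R_w$ be the one-node path $w$. The routes confluent with $a$ are exactly the concatenations $QR_w$, where $w\in F\cup S$ and $Q$ is a simple $s_i$--$w$ path in $H$. To see this, cut a route at its first node in $F$, or at its end if it has none. Conversely, such a $Q$ meets $F$ at most in $w$, so $QR_w$ is simple and confluent with $a$. As $a$ uses no edge of $H$,
\begin{equation}\label{eq:split}
r_{QR_w}=\min\{c(Q),\,r_{R_w}\},\qquad c(Q)=\min_{e\in Q}c_e.
\end{equation}

\begin{algorithm}[t]
\caption{Best response of player $i$ to $a$}\label{alg:br}
\For{each capacity value $c$ in the network}{
  Run Dijkstra's algorithm from $s_i$ on the edges of $H$ with capacity at least $c$.\\
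  \For{each node $w\in F\cup S$ that it reaches}{
    Record $(P,g_P)$ for $P=Q_{c,w}R_w$, where $Q_{c,w}$ is the shortest path found to $w$.
  }
}
\Return a recorded action of least cost
\end{algorithm}

\begin{lemma}\label{lem:br}
Algorithm~\ref{alg:br} returns a best response.
\end{lemma}
\begin{proof}
Every recorded action extends $a$ feasibly and confluently. Let $(QR_w,f)$ be a best response. By Lemma~\ref{lem:extend} it is not penalized, so $f\le r_{QR_w}$. Take $c=c(Q)$, or any capacity value if $Q$ has no edge. Then $\tau(Q_{c,w})\le\tau(Q)$ and $c(Q_{c,w})\ge c(Q)$. Hence the same arrival times can be realized on $P=Q_{c,w}R_w$, and $f\le r_P$ by \eqref{eq:split}. Thus $C(g_P)\le C(f)$.
\end{proof}

A finite set $B$ of times with $0\in B$ cuts time into \textit{cells}: the intervals $[t,t')$ between consecutive points of $B$, and $[\max B,\infty)$. Call $B$ a \textit{grid} for $a$ if every schedule of $a$ is constant on every cell. We store $B$ in sorted order, and each schedule as one value per cell.

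\begin{lemma}\label{lem:grid}
Given a grid $B$ for $a$, Algorithm~\ref{alg:br} takes $O(m^2\log n+mn|B|)$ arithmetic operations, including integer divisions. Adding at most three points to $B$ gives a grid for the extended outcome.
\end{lemma}
\begin{proof}
By \eqref{eq:room}, every $r_P$ is constant on cells. If $t^*$ is the last arrival time in $g_P$, then $g_P$ equals $r_P$ on $[\tau(P),t^*)$ and vanishes outside $[\tau(P),t^*]$. So it suffices to add $\tau(P)$, $t^*$ and $t^*+1$ to $B$. Moreover, one scan of the cells finds $t^*$ by a division, and finds $C(g_P)$ as a sum of arithmetic progressions.

Evaluating the sums in \eqref{eq:room} for all edges, and then the functions $r_{R_w}$ for all $w$, takes $O(mn|B|)$ operations, since $N\le n$. There are at most $m$ runs of Dijkstra's algorithm, which also supply $\tau(Q_{c,w})$ and $c(Q_{c,w})$. By \eqref{eq:split}, each of the at most $mn$ recorded actions then needs one scan. Rewriting the schedules on the new grid takes $O(N|B|)$ operations.
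\end{proof}

\subsubsection{Calculating Equilibria}
The algorithm \saa{} of \cite{islam} receives the players in some order, say $1,\dots,N$. In round $i$, it lets $a_i$ be a best response to $a_{<i}=(a_1,\dots,a_{i-1})$. It returns $a=(a_1,\dots,a_N)$. The next statement contains Theorem~2 of \cite{islam}.

\begin{theorem}\label{thm:saa}
Under Assumption~\ref{ass}, for every order of the players and every way of breaking ties, \saa{} returns an equilibrium under \crc{} in which all utilities exceed $-M_1$.
\end{theorem}
\begin{proof}
Suppose $a_{<i}$ is feasible and confluent, as it is for $i=1$. Lemma~\ref{lem:extend} offers player $i$ a utility above $-M_1$, so $(a_{<i},a_i)$ is feasible by (F2), and it is confluent. Hence $a$ is feasible and confluent. Let $a_{-i}$ be $a$ without player $i$, and let $b$ be any action of hers that is confluent with $a_{-i}$. Then $b$ was available in round $i$, so (F1) and the choice of $a_i$ give
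\[
u_i(a_{-i},b)\le u_i(a_{<i},b)\le u_i(a_{<i},a_i)=u_i(a).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:time}
Under Assumption~\ref{ass}, for every order of the players, \saa{} can be run in $O(Nm^2\log n+N^2mn)$ arithmetic operations, with schedules returned as step functions.
\end{theorem}
\begin{proof}
Start from the grid $\{0\}$ and use Algorithm~\ref{alg:br} in each of the $N$ rounds. By Lemma~\ref{lem:grid}, the grid never has more than $3N+1$ points, and the bound follows.
\end{proof}

Since $N\le\min\{n,M\}$, this is within the bound $O(n^3+m^2n\log n+Mmn^2)$ of \cite{islam}. That remains true if we spend $O(M+N^2)$ more operations to list the departures timestep by timestep. All integers that occur are polynomially bounded in $M$, $\tau$ and $\max_e c_e$. So the step-function version runs in polynomial time even when the numbers $d_i$ are given in binary.

\section{Conclusion}
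We have reproved the existence theorem for \egres{}, and the correctness and running time of \saa{} under \crc{}, by writing schedules in arrival time. Feasibility then reduces to finding unused arrival times, and residual capacity to a minimum along a path. The same proof lowers the required deadline to $\tau+M-1$ and removes $M$ from the operation count. It does not address the computation of equilibria without \crc{}, where Lemma~\ref{lem:clock} can fail.

\end{document}
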